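# Input Sensorless Control for a Lossless AC-DC Converter with Unknown Load and Unknown Source Waveform or Circuit Parameters

Claude

*Autonomous unpublished manuscript*

*Abstract*— Convergence proofs for sensorless AC-DC boost converters usually rest on an excitation hypothesis or a steady-state argument. For the lossless full-bridge converter with a resistive load, it is shown that power transfer itself supplies the excitation. Under any measurable control that keeps the current bounded and the output voltage between positive bounds, the current and the load, both divided by the capacitance, are estimated from the output voltage with global exponential convergence. If the source is known up to its amplitude, that amplitude and the product $LC$ are also estimated. If instead $LC$ is known, the amplitude, phase, frequency and harmonics of the source are estimated, given a harmonic order and a frequency band (narrower than an octave when harmonics are present). In both cases a saturated controller achieves unity power factor and any feasible RMS set-point from every initial state with positive output voltage.

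## I. INTRODUCTION

The lossless single-phase full-bridge boost converter is described by

$$L\frac{di}{dt}=-uv+v_i(t),\tag{1}$$

$$C\frac{dv}{dt}=ui-Gv.\tag{2}$$

Here $i$ is the input current, $v>0$ is the output voltage, and $v_i$ is the AC source. The inductance $L$, capacitance $C$ and load conductance $G$ are positive constants. The control $u$ is a measurable signal with values in $[-1,1]$, so both the averaged and the switched circuit are covered. The aim is to make $i$ proportional to $v_i$ and to bring the RMS value of $v$ to a set-point $V_d$, with $v$ as the only measured state.

The starting point is the work of Tavan and Sabahi [1]. For $v_i=E\sin(\omega t)$ with $L$, $C$, the frequency and the phase known, they estimate $i$, $E$ and $G$. Their estimator uses $\dot u$. Its persistency of excitation (PE) is argued from the sinusoidal steady state, and the stability of the adaptive loop is not proved.

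In [2], [3] the amplitude and phase are estimated for known $L$, $C$, $G$ and $\omega$, under a PE assumption on $u$. Zare et al. [4] obtain adaptive output feedback tracking for unknown $G$ and known $L$, $C$, $E$ and $\omega$. Their law is unsaturated, and their results assume excitation or observability conditions. Finite-time observers are available for converters with known parameters [5] and for state-affine systems [6], [7]. These assume that the applied input is exciting on some interval.

This paper proves the excitation instead of assuming it, and allows more unknowns. Its contributions are as follows.

1. A trajectory that fails to reveal the unknowns can transfer only a bounded energy. This yields an observability inequality with an explicit horizon, uniform over all controls that keep $i$ bounded and $v$ between positive bounds (Theorem 1).
2. Under these bounds, global exponential estimation is obtained without $\dot u$. Beyond the unknowns of [1], either $L$ and $C$ or the phase, frequency and harmonics of the source may be unknown (Theorem 2). The two extensions cannot be combined (Remark 3).
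3. In either case, a saturated controller without a probing signal attains the objective from every initial state with $v>0$, whenever the objective is feasible (Theorem 3).

## II. PROBLEM STATEMENT

Fix a known order $N\ge1$ and a known band $\Omega=[\omega_m,\omega_M]\subset\mathbb R_{>0}$, with $\omega_M<2\omega_m$ if $N>1$. Let $\mathcal W$ be the set of signals

$$\sum_{n=1}^N\big(\alpha_n\sin(n\nu t)+\beta_n\cos(n\nu t)\big),\qquad \nu\in\Omega.\tag{3}$$

The source $v_i$ belongs to $\mathcal W$ and has frequency $\omega$, period $P=2\pi/\omega$ and a nonzero first harmonic. Set

$$x:=i/C,\qquad a:=1/(LC),\qquad g:=G/C,\qquad w:=av_i .$$

With disturbances added and the measurement denoted by $y$, the model becomes

$$\dot x=-auv+w+d_1,\qquad \dot v=ux-gv+d_2,\qquad y=v+d_3,\tag{4}$$

where the $d_j$ are measurable and $|d_j|\le\delta$. Unless stated otherwise, $\delta=0$.

Let $\langle\cdot\rangle$ denote the mean over a period. The desired steady state is given by

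$$\kappa:=\frac{agV_d^2}{\langle w^2\rangle},\qquad x_d:=\kappa w,\qquad e_d:=\frac{w-\kappa\dot w}{a},\qquad u_d:=\frac{e_d}{v_d},\tag{5}$$

where $v_d^2$ is the periodic solution of

$$\tfrac12\tfrac{d}{dt}v_d^2+gv_d^2=e_dx_d.\tag{6}$$

Averaging (6) gives $\langle v_d^2\rangle=V_d^2$. For $v_i=E\sin(\omega t)$ the desired current is the usual $I_0\sin(\omega t)$, with $I_0=2GV_d^2/E$. The set-point is *feasible* if

$$\min v_d^2>0,\qquad \max|u_d|\le1.\tag{7}$$

In that case $(x_d,v_d,u_d)$, with $v_d>0$, solves (4).

*Remark 1:* Condition (7) is necessary. Suppose some control yields $x-\kappa'w\to0$ for a constant $\kappa'$, $\liminf v>0$, and period averages of $v^2$ tending to $V_d^2$. Then $x$ and $v$ are bounded. A subsequence of their translates by multiples of $P$ converges locally uniformly, with $u$ converging weakly, to a bounded solution on $\mathbb R$ with $x=\kappa'w$, $v>0$ and $|u|\le1$. Its $v^2$ is the unique bounded solution of (6) with $\kappa'$ in place of $\kappa$. Averaging gives $\kappa'=\kappa$, and (7) follows.

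Two kinds of prior information are considered. Each contains the problem of [1].

- **Case A.** $v_i=Es(t)$ with $s$ known. The constants $E$, $G$, $L$ and $C$ are unknown.
- **Case B.** The product $LC$ is known. The load $G$ and the source $v_i\in\mathcal W$ are unknown.

The converter is in *normal operation* on an interval if

$$|i|\le I_M,\qquad 0<v_m\le v\le v_M\tag{8}$$

there. Let $\Lambda$ be the peak-to-peak value of a primitive of $v_i$, which is $2E/\omega$ for a sinusoid. Define

$$T_*:=\frac{I_M(2LI_M+\Lambda)+\frac C2(v_M^2-v_m^2)}{Gv_m^2}.\tag{9}$$

For example, take the values $E=150$ V, $\omega=100\pi$ rad/s, $L=2.13$ mH, $C=1100\ \mu$F and $G=1/87$ S from [2]. With $I_M=14$ A and $190\le v\le210$ V, (9) gives $T_*\approx45$ ms.

A *window* is an interval $J=[t_0,t_0+T]$ of a fixed length $T$, and $\|\cdot\|_2$, $\|\cdot\|_\infty$ are norms on $J$. The letter $K$ denotes positive constants that may change from line to line. They depend only on the plant, the bounds (8) and the design data, and never on $u$ or $t_0$.

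*Remark 2:* Let $\Pi_{t_0}(w')$ collect the frequency and the coefficients of a representation of $w'\in\mathcal W$ in the variable $\tau=t-t_0$. Then

$$|\Pi_{t_0}(w')-\Pi_{t_0}(w)|\le K\|w'-w\|_\infty .\tag{10}$$

Indeed, by linear independence and compactness of $\Omega$, the coefficients of $w'$ are bounded by $K\|w'\|_\infty$. So (10) can fail only along a sequence with $\|w'-w\|_\infty\to0$, on which $t_0$ modulo $P$ and $\Pi_{t_0}(w')$ may be taken to converge. The limit represents $w$. Hence $\omega=n\nu$ for some $n\le N$, which forces $n=1$, and $\Pi_{t_0}(w')-\Pi_{t_0}(w)\to0$. At the limit, the derivative of the parametrization has the columns $\sin(n\omega\tau)$, $\cos(n\omega\tau)$ and $\tau\dot w/\omega$. These are independent, since they are analytic and only the last is unbounded on $\mathbb R$. Thus (10) holds along the sequence, a contradiction.

## III. ESTIMATOR DESIGN

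Three estimators are given. None of them differentiates $u$ or $v$.

### A. Design procedure

*Recursive estimator (known frequency).* When $\omega$ is known, (4) reads

$$\dot x=f+\varphi_1^\top\theta,\qquad \dot v=ux+\varphi_0^\top\theta,\qquad \varphi_0:=\operatorname{col}(0,\dots,0,-v).$$

In Case A,

$$\theta=\operatorname{col}(aE,a,g),\qquad \varphi_1=\operatorname{col}(s,-uv,0),\qquad f=0.$$

In Case B, $\theta$ lists the $2N$ coefficients of $w$ followed by $g$, and

$$\varphi_1=\operatorname{col}(\sin\omega t,\cos\omega t,\dots,\cos N\omega t,0),\qquad f=-auv.$$

A filtered transformation of the standard type [8], also used in [4], is applied. For gains $k_1,k_2,\gamma>0$, let

$$F:=\begin{bmatrix}0&-k_1u\\u&-k_2\end{bmatrix},\qquad \Phi:=\begin{bmatrix}\varphi_1^\top\\\varphi_0^\top\end{bmatrix},$$

$$\dot\mu=F\mu+\Phi,\qquad \dot\zeta=F\zeta+\operatorname{col}(f+k_1uv,\ k_2v),\tag{11}$$

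$$\dot{\hat\theta}=\gamma\mu_2\big(v-\zeta_2-\mu_2^\top\hat\theta\big),\qquad \hat x=\zeta_1+\mu_1^\top\hat\theta,\tag{12}$$

where $\mu_1^\top$ and $\mu_2^\top$ are the rows of $\mu$.

*Window estimator.* A *record* is a pair $(u,y)$ on a window. A *model* of the record is a tuple $m'=(c',x',a',g',w')$, with $c',a',g'\in\mathbb R$, such that

$$\dot x'=-a'uy+w'.\tag{13}$$

In Case A, $w'$ is a multiple of $s$. In Case B, $a'=a$ and $w'\in\mathcal W$. The predicted voltage and the residual are

$$Y(m')(t):=c'+\int_{t_0}^t(ux'-g'y)\,d\tau,\qquad R(m'):=\|y-Y(m')\|_2 .\tag{14}$$

At the end of each window $J_n=[nT,(n+1)T]$, the estimator selects a minimizer $(\hat c,\hat x,\hat a,\hat g,\hat w)$ of $R$ and continues it over $J_{n+1}$ by (13). This is the reset principle of [6].

At a fixed frequency the minimization is a linear least-squares problem, whose normal equations are generated by finitely many integrators. An unknown frequency adds a scalar minimization over $\Omega$, for which the record must be stored.

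*Search estimator (Case B, no stored record).* Let $\varrho_n(\nu)$ be the least residual on $J_n$ among models of frequency $\nu$. Choose any $\hat\omega\in\Omega$ and set $r=\varrho_0(\hat\omega)$. On each $J_n$ with $n\ge1$, solve the linear problem at $\hat\omega$ and at the trial frequency

$$\nu_n:=\operatorname{proj}_\Omega(\hat\omega+r\tan n).\tag{15}$$

The fit at $\hat\omega$ is continued over $J_{n+1}$ as the estimate. If $\varrho_n(\nu_n)\le r/2$, the pair $(\hat\omega,r)$ is then replaced by $(\nu_n,r/2)$. This estimator is finite-dimensional. Dense search is a classical device in adaptive control [9].

The error of the last two estimators is measured by

$$\Delta(t):=|\hat x(t)-x(t)|+|\hat a-a|+|\hat g-g|+|\Pi_t(\hat w)-\Pi_t(w)|.$$

If $y$ is bounded and one model is continued from $t_0$, subtracting (4) from (13) gives

$$\Delta(t)\le K(\Delta(t_0)+\delta),\qquad 0\le t-t_0\le2T.\tag{16}$$

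### B. Stability analysis

For a tuple $\bar m=(\bar c,\bar x,\bar a,\bar g,\bar w)$, put

$$\|\bar m\|:=|\bar c|+\|\bar x\|_\infty+|\bar a|+|\bar g|+\|\bar w\|_\infty .$$

**Theorem 1.** *Consider Case A or B, and let $T>T_*$. There are $K,\delta_0>0$ such that, for every measurable control, every $\delta\le\delta_0$ and every window on which (8) holds, any two models of the record satisfy*

$$\|m'-m''\|\le K\|Y(m')-Y(m'')\|_2 .\tag{17}$$

**Theorem 2.** *Consider Case A or B, and let $u$ be any measurable control for which (8) holds for all $t\ge0$.*

*(a) If $\omega$ is known and $\delta=0$, then (11), (12) give $\hat\theta\to\theta$ and $\hat x-x\to0$ exponentially, for all positive gains and all initial conditions.*

*(b) If $T>T_*$ and $\delta\le\delta_0$, the window estimator is well defined and $\Delta(t)\le K\delta$ for $t\ge T$. In particular, it is exact when $\delta=0$.*

*(c) In Case B, if $T>T_*$ and $\delta=0$, the search estimator gives $\Delta(t)\to0$ exponentially from every initial $\hat\omega\in\Omega$.*

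*The rates in (a) and (c) do not depend on $u$ or on the initial conditions.*

The proofs use three lemmas. Call $\bar m$ a *difference* if it satisfies (13) with $\bar w$ real analytic on $\mathbb R$. It is of type A if $\bar w$ is a multiple of $v_i$, and of type B if $\bar a=0$. A record is *informative* if zero is the only difference of the type under consideration with $Y(\bar m)=0$. The control *takes both signs* if $\{u>0\}$ and $\{u<0\}$ both have positive measure in $J$.

**Lemma 1.** *Let $y=v$ be continuous and positive, and let $u$ take both signs. Every difference with $Y(\bar m)=0$ has $\bar c=\bar g=0$ and*

$$\bar x=0,\quad \bar w=\bar a\,uv\qquad\text{a.e. on }\{u\ne0\}.\tag{18}$$

*If also $\bar a=0$, then $\bar m=0$. Hence the record is informative in Case B. It is informative in Case A unless (18) holds for a difference with $\bar a=1$ and $\bar w=\chi v_i$, $\chi\ne0$.*

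*Proof:* $Y(\bar m)=0$ means that $\bar c=0$ and $u\bar x=\bar gv$ a.e. Suppose $\bar g\ne0$. Since $|u|\le1$, the continuous function $\bar x$ satisfies $|\bar x|\ge|\bar g|\min v>0$, so it has one sign. Then $u=\bar gv/\bar x$ has one sign a.e., a contradiction.

Thus $\bar g=0$ and $u\bar x=0$. An absolutely continuous function has zero derivative a.e. on its zero set, so (13) gives (18).

If $\bar a=0$, the analytic function $\bar w$ vanishes on a set of positive measure, hence identically. Then $\bar x$ is constant, and so it is zero. If $\bar a\ne0$, scale it to one. Then $\bar w\not\equiv0$ by (18). ∎

**Lemma 2.** *Let a solution of (1), (2) have $v>0$ and $|i|\le I_M$ on $J$. If its record is not informative, then*

$$\int_Juvi\,dt\le I_M(2LI_M+\Lambda).\tag{19}$$

*Proof:* Put $q(t)=\int_{t_0}^tuv$ and $\Psi(t)=\int_{t_0}^tv_i$. By (1),

$$Li=Li(t_0)-q+\Psi,\qquad\text{so}\qquad |q|\le2LI_M+\Lambda .$$

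If $u$ does not take both signs, then $\int_J|uv|=|q(t_0+T)|$, and (19) follows.

Otherwise the exception in Lemma 1 occurs, and $\bar x=\bar x(t_0)-q+\chi\Psi$ with $\chi\ne0$. On the nonempty closed set $Z=\{\bar x=0\}$, eliminating $\Psi$ gives $i=c_1+c_2q$ for some constants $c_1,c_2$. Outside $Z$, $\dot q=uv=0$ a.e. Let $t'=\min Z$ and $t''=\max Z$. Then $q(t')=0$ and

$$\int_Juvi\,dt=\int_{t'}^{t''}(c_1+c_2q)\dot q\,dt=\frac{i(t')+i(t'')}2\,q(t''),$$

which again gives (19). ∎

The next lemma makes informativity quantitative, by a weak-limit argument in the spirit of [10].

**Lemma 3.** *Let $(u_n,y_n)$ be records on windows whose starting times converge modulo $P$. Suppose that, after translation, $u_n\to u$ weakly in $\mathcal L_2$ and $y_n\to v$ uniformly, where $v$ is continuous and $(u,v)$ is informative. Then (17) holds with one constant for all large $n$.*

*Proof:* Otherwise, along a subsequence, there are scaled differences of models with $\|\bar m_n\|=1$ and $\|Y(\bar m_n)\|_2\to0$. With $D=d/dt$, each $\bar w_n$ is annihilated by

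$$\prod_{j=1}^N\big(D^2+(j\nu_n')^2\big)\big(D^2+(j\nu_n'')^2\big),$$

where $\nu_n',\nu_n''\in\Omega$ may be taken to converge.

Let $p_n\in\mathbb R^{4N}$ be the initial data of $\bar w_n$ for this equation. The $p_n$ are bounded. If not, a subsequence of $\bar w_n/|p_n|$ would tend uniformly to zero, and also to a solution of the limit equation with initial data of norm one. Hence a subsequence of $\bar w_n$ converges uniformly to a solution of the limit equation, which is analytic. In Case A this limit is a multiple of $v_i$.

The $\bar x_n$ are bounded and equi-Lipschitz, so a further subsequence of $\bar m_n$ converges to some $\bar m$ with $\|\bar m\|=1$. Integrals of $u_n$ against uniformly convergent functions pass to the limit in (13) and (14). So $\bar m$ is a difference of the required type with $Y(\bar m)=0$, a contradiction. ∎

*Proof of Theorem 1:* If the claim fails, there are records satisfying (8), with $\delta_n\to0$, that violate (17) for $K=n$. Their states are bounded and equi-Lipschitz. Pass to a subsequence on which the starting times converge modulo $P$, the states converge uniformly and the controls converge weakly. The limit solves (1), (2) and satisfies (8) and $|u|\le1$. Multiplying (2) by $v$ and using $T>T_*$ gives

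$$\int_Juvi\,dt\ge Gv_m^2T-\tfrac C2(v_M^2-v_m^2)>I_M(2LI_M+\Lambda).$$

By Lemma 2 the limit record is informative. Lemma 3 now gives a contradiction. ∎

*Proof of Theorem 2:* (a) Fix any $T>T_*$, for the analysis only. Let $\dot\xi=F\xi+\Phi\vartheta$ on a window, with $\vartheta$ constant. Put

$$\bar c=\xi_2(t_0),\qquad \bar x=\xi_1+k_1\int_{t_0}^tu\xi_2 .$$

Then $\dot{\bar x}=\varphi_1^\top\vartheta$. These data form the difference $\bar m$ of two models whose parameter vectors differ by $\vartheta$. The equation for $\xi_2$ gives

$$Y(\bar m)=\xi_2+k_2\int_{t_0}^t\xi_2+k_1\int_{t_0}^tu(\tau)\Big(\int_{t_0}^\tau u\xi_2\Big)d\tau .$$

Therefore (17) yields

$$|\xi(t_0)|+|\vartheta|\le K\|\xi_2\|_2 .\tag{20}$$

The error $\epsilon:=\operatorname{col}(x,v)-\zeta-\mu\theta$ obeys $\dot\epsilon=F\epsilon$. The function $V=\epsilon_1^2+k_1\epsilon_2^2$ satisfies $\dot V=-2k_1k_2\epsilon_2^2$. By (20) with $\vartheta=0$, $V$ loses a fixed fraction of its value on every window. Thus $\dot\epsilon=F\epsilon$ is uniformly exponentially stable. Since $\Phi$ is bounded, $\mu$ is bounded and eventually $|\mu|\le K$.

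Next, (20) with $\xi=\mu\vartheta$ gives $\int_J(\mu_2^\top\vartheta)^2\ge|\vartheta|^2/K^2$, so $\mu_2$ is PE. The parameter error $\bar\theta=\theta-\hat\theta$ satisfies

$$\dot{\bar\theta}=-\gamma\mu_2\mu_2^\top\bar\theta-\gamma\mu_2\epsilon_2 .$$

When $\int_J\mu_2\mu_2^\top$ lies between fixed positive multiples of the identity on all windows, the unforced part is exponentially stable, at a rate determined by those bounds, $T$, $\gamma$ and the dimension [11, Sec. 2.5]. The forcing decays exponentially. Hence so do $\bar\theta$ and $x-\hat x=\epsilon_1+\mu_1^\top\bar\theta$.

(b) Let $m^\circ$ be the model with the true parameters, $c^\circ=v(t_0)$ and $x^\circ(t_0)=x(t_0)$. By (4), $R(m^\circ)\le K\delta$. By (17) and (10), the sublevel sets of the continuous function $R$ are compact in the finitely many model parameters. So a minimizer $\hat m$ exists, and

$$\|\hat m-m^\circ\|\le K\big(R(\hat m)+R(m^\circ)\big)\le K\delta .$$

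The claim follows from (10) and (16).

(c) There is a constant $K_1$ such that, for all $n$ and all $\nu\in\Omega$,

$$|\nu-\omega|/K_1\le\varrho_n(\nu)\le K_1|\nu-\omega|.\tag{21}$$

The lower bound follows from (10) and (17). For the upper bound, change only the frequency entry of $\Pi_{t_0}(w)$ in $m^\circ$.

By (21) and the update rule, $|\hat\omega-\omega|\le K_1r$ at all times. Since $\pi$ is irrational, there is $n_0$ such that any $n_0$ consecutive values of $\tan n$ come within $1/(2K_1)$ of every point of $[-K_1,K_1]$. If $r>0$, apply this to the point $(\omega-\hat\omega)/r$. Unless an update occurs earlier, one of the next $n_0$ trials has $|\nu_n-\omega|\le r/(2K_1)$, and (21) shows that it is accepted.

Thus $r$ is halved at least once in every $n_0$ windows. The fit at $\hat\omega$ has residual at most $K_1^2r$, so (17), (10) and (16) complete the proof. ∎

### C. State and parameters estimation

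The source is recovered as $v_i=w/a$. If either $L$ or $C$ is known, the other follows from $a$, and then $i=Cx$ and $G=Cg$. One such value is needed to express the current in amperes, because the scaling $(i,L,C,G)\mapsto(ci,L/c,cC,cG)$ leaves $(u,v)$ unchanged. The controller below does not need it.

With three unknown parameters, (11), (12) has order eleven. The estimator of [1] has order five and two unknown parameters.

*Remark 3:* Cases A and B cannot be merged. Let $v_i=E\sin(\omega t)$ and let (7) hold. For every $L'>0$, the desired trajectory also solves (1), (2) with inductance $L'$ and source

$$v_i'=E\sin(\omega t)+(L'-L)\omega I_0\cos(\omega t).$$

So no estimator recovers both $LC$ and the phase under (8) alone, even if $\omega$, $C$ and $G$ are known. This is the steady-state ambiguity familiar from grid impedance identification; see, e.g., [12].

## IV. ADAPTIVE OUTPUT FEEDBACK CONTROL

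In closed loop, (8) is no longer assumed. The control law is built to keep $v$ positive and every record informative, however wrong the estimates are.

Call a triple $(a,g,w)$ *admissible* if $a,g>0$, $w\in\mathcal W$ is nonzero and (6) gives $\min v_d^2>0$. Estimated triples must also respect the prior information of Case A or B. An admissible initial guess needs no further plant data, since $v_d^2\to V_d^2$ uniformly as $g\to0$.

Fix a gain $k>0$. For an admissible triple with period $P$, let $W$ be a primitive of $w$ and define

$$b:=1-ku_dx_d/v_d,\qquad b_M:=\max|b|,\qquad \lambda:=g+\frac{(b_M+2)^2}{4k},$$

$$h:=\min_{c\in\mathbb R}\langle u_d^2|W+c|\rangle,\qquad v_1:=\min\Big\{\min v_d,\ \frac h{aP+2\lambda}\Big\},\qquad v_0:=v_1e^{-\lambda P}.$$

The signal $e_d$ is a nonzero trigonometric polynomial with zero mean, so $h>0$ and $v_0>0$. With sat denoting projection onto $[-1,1]$, the control law is

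$$u=\min\Big\{1,\frac y{v_0}\Big\}\operatorname{sat}\!\Big(u_d+ku_d^2\Big(\frac{\hat x}y-\frac{x_d}{v_d}\Big)\Big).\tag{22}$$

All reference quantities are computed from the current estimates. At each time $nT$, $n\ge1$, a minimizer of $R$ on the last window is loaded if one with an admissible triple exists. Otherwise the previous model is continued.

The feedback term injects damping through the incremental passive output of [13], [14]. The weight $u_d^2$ makes $u$ inherit the zero crossings of $u_d$, and the first factor keeps $v$ positive.

**Theorem 3.** *Consider Case A or B with a feasible set-point, $k>0$ and $T>2\pi/\omega_m$. Put $\mathcal E:=|x-x_d|+|v-v_d|+\Delta$, where $x_d,v_d$ belong to the true plant.*

*(a) Let $\delta=0$. For every $x(0)$, $v(0)>0$, $\hat x(0)$ and admissible initial triple, the solution exists for all time with $v>0$ and $|u|\le1$. The estimates are exact for $t\ge T$, and $\mathcal E\to0$ exponentially at a rate independent of the initial conditions.*

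*(b) There are $K,\ell,\delta_1>0$ such that $\mathcal E(0)+\delta\le\delta_1$ implies*

$$\mathcal E(t)\le K\big(e^{-\ell t}\mathcal E(0)+\delta\big),\qquad t\ge0 .$$

The loop with exact information is analyzed first.

**Lemma 4.** *Let (7) hold, and apply (22) with the true triple, $\hat x=x$ and $y=v$. Every solution starting with $v>0$ converges exponentially to $(x_d,v_d)$, at a common rate. This trajectory is also uniformly locally exponentially stable.*

*Proof:* Since $|u|\le1$, the state cannot escape in finite time. Since $|u|\le v/v_0$, we have $\dot v/v\ge-|x|/v_0-g$, so $v$ stays positive.

*Step 1: eventually $v\ge v_0$.* The argument of sat is $\sigma=u_db+ku_d^2x/v$, and $u$ is $\sigma$ times a number in $(0,1]$. With $\eta=u_dx/v$,

$$x\sigma/v=b\eta+k\eta^2\ge-b_M^2/(4k).$$

Hence, at all times,

$$\dot v/v\ge-g-\frac{b_M^2}{4k}=-\lambda+\frac{1+b_M}k.\tag{23}$$

Suppose $v\le v_1$. If $ku_d^2|x|/v_1\ge1+b_M$, then $\operatorname{sat}\sigma=\operatorname{sign}x$ and $\dot v/v=|x|/\max\{v,v_0\}-g$. Otherwise use (23). In both cases,

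$$\dot v/v\ge u_d^2|x|/v_1-\lambda.\tag{24}$$

If $v\le v_1$ during a whole period, then $|x-W-c|\le av_1P$ there for some constant $c$. By (24), $\ln v$ increases over that period by at least

$$P(h/v_1-aP-\lambda)\ge\lambda P .$$

So $v\ge v_1$ at some finite time, and every later excursion below $v_1$ lasts less than $P$. By (23), $v\ge v_1e^{-\lambda P}=v_0$ from that time on. The first factor of (22) then equals one.

*Step 2: convergence.* Write $\tilde x=x-x_d$, $\tilde v=v-v_d$ and $\tilde u=u-u_d$. Then

$$\dot{\tilde x}=-a(u\tilde v+v_d\tilde u),\qquad \dot{\tilde v}=u_d\tilde x+x\tilde u-g\tilde v.\tag{25}$$

Let $\psi=x/v-x_d/v_d$. Because $|u_d|\le1$, the error $\tilde u$ equals $k\psi$ times a number in $[0,1]$. Thus $H=\frac12(\tilde x^2/a+\tilde v^2)$ satisfies

$$\dot H=-g\tilde v^2-vv_d\tilde u\psi\le-g\tilde v^2-v_0^2\tilde u^2/k.\tag{26}$$

Divide time into consecutive periods starting at a zero of $u_d$. Let $H_n$ be the value of $H$ at the start of the $n$th period, and put $Q=H_n-H_{n+1}$. On that period, (26) bounds the $\mathcal L_2$ norms of $\tilde u$ and $\tilde v$ by $K\sqrt Q$. By (25), the oscillation of $\tilde x$ is also at most $K\sqrt Q$.

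Multiplying the second equation of (25) by $u_d$ and integrating by parts over the period gives

$$\int u_d^2\tilde x=\int(gu_d-\dot u_d)\tilde v-\int u_dx\tilde u .$$

Since $|x|\le K\sqrt{1+H_n}$ and $\langle u_d^2\rangle>0$, it follows that $\tilde x^2\le K(1+H_n)Q$ throughout the period. The value $H_{n+1}$ is at most the mean of $H$ over the period, so

$$H_{n+1}\le K(1+H_n)(H_n-H_{n+1}).$$

Hence $H_n$ decreases geometrically, with ratio at most $2K/(1+2K)$ once $H_n\le1$.

Finally, $v_0<\min v_d$. So small sublevel sets of $H$ lie in $\{v>v_0\}$ and are invariant, and Step 2 applies there from the initial time. This gives local exponential stability. ∎

*Proof of Theorem 3:* (a) Existence and positivity follow on each window as in Lemma 4, since that argument does not use the correctness of the estimates.

Consider any window, and mark the reference signals in use by hats. The signal $\hat e_d$ is nonzero and analytic, with zero mean and period less than $T$. It therefore changes sign at an interior point $t^*$. Near $t^*$, (22) equals $\hat u_d$ times a positive continuous function, so $u$ changes sign there too. By Lemma 1, the record is informative in Case B.

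In Case A, the exception in Lemma 1 would make $uv$ a nonzero multiple of $s$ near $t^*$. Then $s$ would have a zero of odd order $j$ at $t^*$. But $\hat e_d$ is a nonzero multiple of $s-\hat\kappa\dot s$ with $\hat\kappa>0$. It would vanish to the even order $j-1$ and could not change sign. So the record is informative in Case A as well.

The true model has zero residual, and it is therefore the only minimizer. Its triple is admissible by (7), so it is loaded at time $T$ and at every later update. From time $T$ on, Lemma 4 applies.

(b) The admissible parameters form an open set. On a window, $(x_d,v_d,u_d)$ depends smoothly on $(a,g,\Pi_{t_0}(w))$. Also $\hat v_0\le e^{-\hat g\hat P}\min\hat v_d$, so the first factor of (22) equals one when $\mathcal E$ and $\delta$ are small. By (16), as long as they are small, the loop on $J_n$ is the locally Lipschitz loop of Lemma 4 plus a perturbation bounded by $K(\Delta(nT)+\delta)$.

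Let $z=(\tilde x,\tilde v)$. Choose a multiple $T'$ of $T$ over which the loop of Lemma 4 halves every small $|z|$. Gronwall's inequality gives

$$|z(t+T')|\le\tfrac12|z(t)|+K\big(\delta+\max_n\Delta(nT)\big),\tag{27}$$

where the maximum is over the windows that overlap $(t,t+T')$. The same bound holds at intermediate times with $K$ in place of $\frac12$, and with the maximum over the windows already entered.

While $\mathcal E$ and $\delta$ are small, each record is uniformly close to a record of $(u_d,v_d)$. The latter records are informative by the proof of (a), and they are indexed by the compact set of starting times modulo $P$. By Lemma 3, (17) holds with one constant on a neighborhood of this family. The proof of Theorem 2(b) then shows that the next minimizer exists and has error at most $K\delta$. It is therefore admissible and is loaded.

For small $\delta_1$, induction over the windows keeps the trajectory in this neighborhood and gives $\Delta(nT)\le K\delta$ for all $n\ge1$. Iterating (27) and using (16) proves (b). ∎

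**Corollary 1.** *Suppose only $N$, $\Omega$ and a feasible $V_d$ are given, with $\delta=0$ and $T>2\pi/\omega_m$. Apply $u=\min\{1,v/V_d\}$ on $[0,T/2)$ and $u=-\min\{1,v/V_d\}$ on $[T/2,T)$. Minimize $R$ with both $a'\in\mathbb R$ and $w'\in\mathcal W$ free, and then run the Case B controller from the result. For every initial state with $v(0)>0$, the estimates are exact from time $T$ on, and $(x,v)$ converges exponentially to $(x_d,v_d)$.*

*Proof:* Positivity of $v$ holds as before. The true model has zero residual, so Lemma 1 applies to its difference with any minimizer. It gives $\bar w=\bar a\,uv$ a.e. The signal $uv$ jumps at $T/2$ while $\bar w$ is continuous. Hence $\bar a=0$, and so $\bar m=0$. Theorem 3(a) completes the proof. ∎

*Remark 4:* The controller of Theorem 3 identifies the plant anew on every window. A step change of the unknowns to another feasible plant is therefore identified within $2T$. In contrast, Corollary 1 identifies $LC$ only once. Some such restriction is unavoidable. A controller state that holds the first plant of Remark 3 on its target holds the second, for $L'\ne L$, at a power factor below one.

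## V. CONCLUSION

For the lossless converter with a resistive load, a bounded current and an output voltage between positive bounds suffice for global exponential estimation from the output voltage, under any measurable control. This holds when either the source waveform up to its amplitude or the product $LC$ is known. With the same information, a saturated controller reaches every feasible set-point with unity power factor from every initial state with $v>0$.

The horizon $T_*$ is explicit, but the constant in (17) comes from a compactness argument. When the frequency is unknown, the controller stores one window of data and solves a scalar global minimization. Its robustness is proved only locally, and it does not enforce a limit on the transient current.
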